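\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The VC-Dimension of Semi-Algebraic Subspace Juntas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aaronson, Lee, and Li proved out-of-distribution (OOD) guarantees for semi-algebraic subspace juntas. Such a classifier maps $\R^n$ linearly to $\R^k$, tests the signs of $t$ polynomials of degree $\ell$, and combines the answers with a fixed Boolean function $b$. They asked whether their bound on the VC-dimension of this class can be improved, and whether it can be matched from below.

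We determine the VC-dimension, including its leading constant. For almost every $b$ it is
\[
(1+o(1))\left[k(n-k)\log_2(t\ell)+t\left(\binom{k+\ell}{\ell}-1\right)\log_2 t\right]
\]
as $t\to\infty$, uniformly over $n\ge k\ge2$ and $\ell\ge2$, and no $b$ gives more. The lower bound makes the polynomials act as a write-once memory. We also find the worst-case VC-dimension up to absolute constants for all values of the four parameters, and we prove matching bounds on the number of samples that the OOD guarantee requires.
\end{abstract}

\section{Introduction}

How many labels can one real parameter memorize? In a halfspace the answer is one. In front of a square wave the answer is infinitely many. Most hypothesis classes lie in between, and where they lie determines how much data they need.

This question arises in the account of OOD generalization given by Aaronson, Lee, and Li \cite{ALL}. They study \emph{subspace juntas}, which are classifiers $x\mapsto g(Wx)$ with $W\in\R^{k\times n}$. They show that a hypothesis consistent with the training data transfers to any test distribution that overlaps the training distribution on the subspace used by the hypothesis and the ground truth. Their sample size is proportional to the VC-dimension, which can be infinite even for a single fixed $g$. To get a finite bound, they let $g$ be a fixed Boolean combination $b$ of $t$ polynomial threshold functions of degree $\ell$. For the resulting class they prove \cite[Theorem 8]{ALL}
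\begin{equation}\label{eq:old}
\VCdim(\F^b_{n,\ell,k,t})\le 2\,(kn+tN)\log(12t(\ell+1)),\qquad N:=\binom{k+\ell}{\ell}.
\end{equation}
Their only lower bound is $n$, from halfspaces. Their first open problem asks whether \eqref{eq:old} can be tightened, whether there is a matching lower bound, and whether the dependence on $k$ is optimal. We answer all three questions.

\subsection{Our Approach}

A toy case shows the main idea. Suppose we have $t$ halfplanes and a fixed rule $b$ for combining them. If $b$ is AND, we can shatter only $2t+1$ points \cite{BEHW}. For a random $b$ we can do much better.

Draw two parallel tracks in the plane. Each boundary line crosses each track once, at places that we may choose independently. As we walk along a track, the $t$ signs change from $0$ to $1$ and never change back, like the holes in a punched card. Put almost $t$ stops on each track. Between one stop and the next we punch a single hole, and the choice of \emph{which} hole carries about $\log t$ bits. To read these bits, we split each stop into about $\log t$ nearby points, which a few extra lines parallel to the tracks tell apart. In this way we shatter $(2-o(1))\,t\log t$ points, which is optimal.

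For higher degree and dimension, we replace the tracks by two curves along which a polynomial can change sign $N-1$ times in total. So the memory can be filled $N-1$ times. We also set aside $o(t)$ polynomials to draw many concentric shells in a small ball away from the stops. The shells read about $\log(t\ell)$ binary digits from every free entry of $W$. The two constructions do not interfere, so their sizes add.

\subsection{Our Results}

All logarithms are to base $2$, and all implied constants are absolute. Put
\[
p:=k(n-k),\qquad q:=t(N-1),\qquad d:=p+q,\qquad \Lambda:=p\log(t\ell)+q\log t .
\]
Here $p$ counts the degrees of freedom of a subspace, and $q$ counts those of $t$ polynomials up to scaling.

\paragraph{The sharp constant.}
For all but a $2^{-\Omega(t/\log t)}$ fraction of the functions $b$, we show that
\[
\VCdim(\F^b_{n,\ell,k,t})=\left(1\pm O\!\left(\frac{\log\log t}{\log t}\right)\right)\Lambda
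\]
simultaneously for all $n\ge k\ge2$ and $\ell\ge2$ (Theorem~\ref{thm:main}). The upper bound holds for every $b$. So a parameter of the subspace memorizes about $\log(t\ell)$ labels, while a coefficient memorizes about $\log t$, whatever the degree. Taking $n=k$ gives the leading constant for ordinary semi-algebraic sets, and there we can also allow $\ell=1$.

\paragraph{All values of the parameters.}
With no assumption that $t$ is large, we show (Theorem~\ref{thm:all}) that
\begin{equation}\label{eq:all}
\max_b\VCdim(\F^b_{n,\ell,k,t})=
\begin{cases}
\Theta\big(kn\log(2t\ell)+tN\log(2t)\big), & k\ge2,\ \ell\ge2,\\
\Theta\big(\min\{k,t\}\,(n+t)\log(2t)\big), & k\ge2,\ \ell=1,\\
\Theta\big(n\log(2t\ell)+t\ell\big), & k=1.
\end{cases}
\end{equation}
Thus the term $kn\log(12t(\ell+1))$ of \eqref{eq:old} has the right order, except that $k$ should be $\min\{k,t\}$ for halfspaces. In the other term, the degree can always be removed from the logarithm. The logarithm itself can be removed only when $k=1$.

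\paragraph{OOD sample complexity.}
Let $\epsilon$ be the test error, $\delta$ the failure probability, and $r$ the overlap. The guarantee of \cite[Theorem 6]{ALL} uses $O\big(\frac{\VCdim}{r\epsilon}\log\frac1{\delta r\epsilon}\big)$ samples. For almost every $b$ and all $k,\ell\ge2$, we show that the number needed for this guarantee is
\[
\Theta\!\left(\frac{\Lambda+d\log\frac1{r\epsilon}+\log\frac1\delta}{r\epsilon}\right)
\]
(Theorem~\ref{thm:ood}). The logarithms of $t\ell$ and $1/(r\epsilon)$, which are multiplied in \cite{ALL}, therefore need only be added.

\section{Related Work}

Upper bounds such as \eqref{eq:old} come from counting sign patterns of polynomials \cite{Warren}. Goldberg and Jerrum \cite{GJ} and Ben-David and Lindenbaum \cite{BL} brought this method to learning theory. The latter compare identifying an unknown semi-algebraic set with locating a known one, and these two tasks correspond to our two terms. Basu and Rizzie \cite{BR} give general bounds when different blocks of variables have different degrees. Our Lemma~\ref{lem:twodeg} is a bound of their kind, and we include a short proof. Our main contribution is the lower bound.

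Combining $t$ sets from a class of VC-dimension $v$ gives VC-dimension $O(vt\log t)$; see \cite{BEHW}. Eisenstat and Angluin \cite{EA} showed that the logarithm is needed for abstract set systems. The closest earlier lower bound is that of Csik\'os, Kupavskii, and Mustafa \cite{CKM}, who proved that unions of $t$ halfspaces in $\R^k$ have VC-dimension $\Omega(kt\log t)$ for $k\ge4$. Their result does not yield $\Omega(Nt\log t)$ for polynomials, because the feature expansion of $\R^k$ is only a $k$-dimensional surface in $\R^N$. It also leaves the leading constant open, and it does not involve an unknown subspace. Superlinear lower bounds for threshold networks go back to Sakurai \cite{Sakurai} and Maass \cite{Maass}.

We borrow three ideas. Codes for write-once memories are due to Rivest and Shamir \cite{RS}. Reading off the binary digits of a weight is the bit-extraction method of \cite{BMM}, which also underlies the square wave example in \cite{ALL}. The coupon-collector lower bound for arbitrary consistent hypotheses follows \cite{HLW,AO}.

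\section{Preliminaries}

\paragraph{Notation.}
Let $\sign(u)=1$ if $u\ge0$ and $\sign(u)=0$ otherwise. Let $1\le k\le n$ and $b:\{0,1\}^t\to\{0,1\}$. The class $\F^b=\F^b_{n,\ell,k,t}$ consists of the functions
\[
x\mapsto b\big(\sign P_1(Wx),\dots,\sign P_t(Wx)\big),
\]
where $W\in\R^{k\times n}$ and the $P_i$ are real polynomials of degree at most $\ell$. We write $\Pi(m)$ for the largest number of labelings that $\F^b$ induces on $m$ points. Bit strings are ordered coordinatewise, and $\one$ is the all-ones string. Finally, $B:=\{y\in\R^k:\|y\|<2\}$.

We use two classical results.

\begin{theorem}[{\cite[Theorem 2]{Warren}}]\label{thm:warren}
Given $M$ polynomials of degree at most $D$ on $\R^d$, the set on which none of them vanishes has at most $2(2D)^d\sum_{i=0}^d2^i\binom Mi$ connected components. For $M\ge d$, this is at most $2(4eDM/d)^d$.
\end{theorem}

\begin{theorem}[\cite{BEHW,EHKV}]\label{thm:pac}
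Consider $m$ independent samples labeled by a member of $\F^b$, with error measured on the distribution of the samples.
\begin{enumerate}
\item[(a)] If $m\ge8/\theta$, then the probability that some consistent $h\in\F^b$ has error greater than $\theta$ is at most $2\,\Pi(2m)\,2^{-\theta m/2}$.
\item[(b)] Let $\theta\le1/8$, $\delta\le1/100$, and $\VCdim(\F^b)\ge2$. If a learner achieves error at most $\theta$ with probability $1-\delta$ for every distribution and ground truth, then $m=\Omega\big((\VCdim(\F^b)+\log\frac1\delta)/\theta\big)$.
\end{enumerate}
\end{theorem}

\section{Counting Labelings}

The value $P_i(Wx)$ has degree $\ell$ in $W$, but it is linear in the coefficients of $P_i$. We begin with a count that distinguishes the two kinds of variable.

\begin{lemma}\label{lem:twodeg}
Consider $M\ge d$ polynomials in $(w,c)\in\R^p\times\R^q$, each of degree at most $\ell$ in $w$ and at most $1$ in $c$. At points where none of them vanishes, they take at most $2(16eM/d)^d\,\ell^{p}$ sign patterns.
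\end{lemma}

\begin{proof}
Choose a witness $(w,c)$ for each pattern, and rescale $c$ so that every witness has $c\in(-1,1)^q$. Let $C_\ell$ be the Chebyshev polynomial of degree $\ell$. The zeros of $C_\ell'$ cut $\R$ into $\ell$ open intervals, and on each of them $C_\ell$ takes every value in $(-1,1)$. Substitute $c_j=C_\ell(u_j)$, and add the $q$ polynomials $C'_\ell(u_j)$ to the list. We now have at most $2M$ polynomials of degree at most $2\ell$ in $(w,u)$. By Theorem~\ref{thm:warren}, the set on which none vanishes has at most $2(16e\ell M/d)^d$ components.

Each witness has $\ell^q$ preimages in this set. They lie in distinct components, since the zeros of the added polynomials separate them. Preimages of different witnesses also lie in distinct components, since their signs differ. Dividing by $\ell^q$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
For all parameters, every $b$, and every $m\ge d$,
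\[
\Pi(m)\le 2^{\Lambda}(200m/d)^d .
\]
Consequently $\VCdim(\F^b)\le2\Lambda+16d$, and $\VCdim(\F^b)\le\big(1+O(\frac{\log\log t}{\log t})\big)\Lambda$ for $t\ge4$.
\end{theorem}

\begin{proof}
Fix $x_1,\dots,x_m$ and a function in $\F^b$. The rows of its matrix $W$ lie in some $k$-dimensional subspace. So $W=GW'$, where $G$ is a $k\times k$ matrix and some $k$ columns of $W'$ form the identity. Absorb $G$ into the polynomials. By increasing their constant terms slightly, we can make these terms and all the values $P_i(W'x_j)$ nonzero without changing any label. Then scale by positive numbers so that each constant term is $\pm1$.

There are $\binom nk2^t\le2^{p}2^{q}$ choices for the identity columns and the constant terms. For each choice, Lemma~\ref{lem:twodeg} applies to the $mt$ values $P_i(W'x_j)$, as polynomials in the remaining $p$ entries and $q$ coefficients. Hence
\[
\Pi(m)\le2^{d+1}(16emt/d)^d\ell^p\le t^d\ell^p(200m/d)^d=2^\Lambda(200m/d)^d.
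\]
Put $v=\VCdim(\F^b)/d$ and $\lambda=\Lambda/d\ge\log t$. We may assume $v\ge1$. Then $v\le\lambda+\log(200v)\le\lambda+v/2+8$, so $v\le2\lambda+16$. Substituting this back gives $v\le\lambda+\log(400(\lambda+8))$, which implies the last claim.
\end{proof}

\section{Semi-Algebraic Sets}

In this section we keep $W$ fixed and store labels in the coefficients.

\subsection{Write-Once Memories}

Let $t\ge t_0$, where $t_0$ is a sufficiently large absolute constant. Define
\[
a=\Big\lfloor\frac t{\log t}\Big\rfloor,\qquad L=\Big\lfloor\log\frac a{\ln(2t)}\Big\rfloor,\qquad s=\lceil2\log t\rceil,\qquad T=t-3a-2L-s .
\]
Then $T=t-O(t/\log t)$ and $L=\log t-O(\log\log t)$. We write the input of $b$ as $(z,\alpha,\zeta)$. It consists of $T+a+s$ \emph{memory} bits $z$, then $2L$ \emph{address} bits $\alpha$, then $2a$ \emph{shell} bits $\zeta$. Let $\alpha_j:=1^j0^{2L-j}$. For $\tau\in\{0,1\}$, define
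\[
\sigma_\tau(z):=\big(b(z,\alpha_{\tau L+j},\one)\big)_{j\in[L]}\in\{0,1\}^L,\qquad \beta(\zeta):=b(\one,\one,\zeta).
\]

\begin{definition}
The function $b$ is \emph{good} if $t\ge t_0$ and the following hold.
\begin{enumerate}
\item[(G1)] For each $\tau\in\{0,1\}$ and all $v_1,\dots,v_T\in\{0,1\}^L$, there is a chain $z_1\le\dots\le z_T$ with $\sigma_\tau(z_i)=v_i$ for all $i$.
\item[(G2)] There is a path $\one=\zeta_0,\zeta_1,\dots,\zeta_a$ in which every step turns a single $1$ into a $0$ and changes the value of $\beta$.
\end{enumerate}
\end{definition}

Applying (G1) to the reversed sequence shows that it also provides decreasing chains. Note that goodness does not depend on $n$, $k$, or $\ell$.

\begin{lemma}\label{lem:good}
A uniformly random $b$ is good with probability $1-2^{-\Omega(t/\log t)}$.
\end{lemma}

\begin{proof}
Each of $\sigma_0$, $\sigma_1$, and $\beta$ is a uniformly random function. Fix $\tau$ and $v_1,\dots,v_T$. Fix also the first $s$ memory bits, which we call the seed, and start with the other $T+a$ bits equal to $0$. At step $i$, try to turn one of these zeros into a $1$ so that $\sigma_\tau$ takes the value $v_i$. There are at least $a$ candidate strings. None has been examined before, because each has exactly $i$ ones outside the seed. So the process gets stuck with probability at most
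\[
T(1-2^{-L})^a\le t\,e^{-\ln(2t)}=1/2 .
\]
Different seeds examine disjoint sets of strings, so all $2^s\ge t^2$ seeds fail with probability at most $2^{-t^2}$. By a union bound, (G1) fails with probability at most $2^{1+LT-t^2}$.

Build the path in (G2) greedily in the same way. Each step has at least $a$ unexamined candidates, so this fails with probability at most $a2^{-a}$.
\end{proof}

\subsection{Two Curves}

We next show that one polynomial can play the role of one memory bit in $N-1$ independent rounds. Let $\tau_\nu=0$ for $\nu\le N-2$, and let $\tau_{N-1}=1$.

\begin{lemma}\label{lem:curves}
Let $k\ge2$ and $\ell,S\ge1$. There are distinct points $y_{\nu,i,j}\in\R^k\setminus B$, indexed by $\nu\in[N-1]$, $i\in[S]$, and $j\in[L]$, and a direction (nondecreasing or nonincreasing) for each round $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] There are $2L$ polynomials of degree at most $\ell$, all positive on $B$, whose sign vector at $y_{\nu,i,j}$ is $\alpha_{\tau_\nu L+j}$.
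\item[(b)] Let $\chi_{\nu,i}$ be bits that, for each $\nu$, are monotone in $i$ in the direction of round $\nu$. Then some polynomial $P$ of degree at most $\ell$ is positive on $B$ and has $\sign P(y_{\nu,i,j})=\chi_{\nu,i}$ for all $\nu,i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q(y)=y_2-y_1^\ell$. For real $\tau$, consider the curve
\[
\gamma_\tau(u)=\big(u,\ u^\ell+\tau,\ u^{(\ell+1)^2},\ \dots,\ u^{(\ell+1)^{k-1}}\big)\in\R^k,
\]
on which $Q=\tau$. The bits in (b) are specified by numbers $i_\nu\in\{0,\dots,S\}$, where round $\nu$ switches just after position $i_\nu$.

\emph{The first $N-2$ rounds.} Let $\mathcal M$ consist of the $N-1$ monomials of degree at most $\ell$ other than $y_1^\ell$. On $\gamma_0$, the monomial $y_1^{m_1}\cdots y_k^{m_k}\in\mathcal M$ becomes the power of $u$ with exponent
\[
m_1+\ell m_2+\sum_{i\ge3}(\ell+1)^{i-1}m_i .
\]
These exponents are distinct, because $m_1<\ell$, $m_1+\ell m_2<(\ell+1)^2$, and every $m_i\le\ell$.

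For $\nu\le N-2$, put the stops of round $\nu$ on $\gamma_0$ at $u_{\nu,i}=\nu(S+1)+i$. Given $i_1,\dots,i_{N-2}$, linear algebra provides a nonzero $R\in\operatorname{span}\mathcal M$ such that $R(\gamma_0(u))$ vanishes at the $N-2$ numbers $\nu(S+1)+i_\nu+\frac12$. This univariate polynomial is nonzero and has at most $N-1$ terms. By Descartes' rule of signs, the prescribed roots are simple and are its only positive roots. Normalize $R$ so that the leading coefficient of $R(\gamma_0(u))$ is positive. Then in round $\nu$ it switches sign just after position $i_\nu$, and the switch is upward exactly when $N-\nu$ is even. This defines the directions. Fix one such $R$ for each $(i_1,\dots,i_{N-2})$.

\emph{The last round.} Each monomial restricts to monic polynomials of the same degree on $\gamma_0$ and on $\gamma_1$. So $R(\gamma_1(u))$ has the same leading term as $R(\gamma_0(u))$. The latter is nonconstant, since it has $N-2\ge1$ roots. As there are finitely many $R$, we can choose $U$ such that every $R(\gamma_1(u))$ is strictly increasing for $u\ge U$. Put the stops of round $N-1$ on $\gamma_1$ at $u_{N-1,i}=U+i$, and let
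\[
P=R-R\big(\gamma_1(U+i_{N-1}+\tfrac12)\big)\cdot Q .
\]
Then $P=R$ on $\gamma_0$. In the last round, $P$ switches upward just after position $i_{N-1}$. Moreover, $P$ is positive at $\gamma_1(U+S+1)$.

\emph{Splitting the stops.} We have defined finitely many polynomials $P$, and none vanishes at a stop. Put
\[
y_{\nu,i,j}=\gamma_{\tau_\nu+j\eta}(u_{\nu,i}),\qquad o=\gamma_{1+L\eta}(U+S+1).
\]
For small enough $\eta\in(0,1/L)$, these points are distinct, each $P$ has the same sign at $y_{\nu,i,j}$ as at the corresponding stop, and each $P$ is positive at $o$. For (a), take the polynomial with index $\tau L+j$ to be $Q-\tau-(j-\frac12)\eta$. These polynomials have the required signs, and they too are positive at $o$.

By continuity, all of our polynomials are positive on a small ball around $o$ that contains no $y_{\nu,i,j}$. An affine change of coordinates, which preserves degrees, turns this ball into $B$.
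\end{proof}

\begin{theorem}\label{thm:coeff}
If $b$ is good, $n\ge k\ge2$, and $\ell\ge1$, then
\[
\VCdim(\F^b)\ge(N-1)TL=q\,\big(\log t-O(\log\log t)\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:curves} with $S=T$. Take $W=[\,I_k\mid0\,]$ and the points $(y_{\nu,i,j},0)\in\R^n$. A labeling of these points is a list of strings $v_{\nu,i}\in\{0,1\}^L$. For each $\nu$, (G1) gives a chain $z_{\nu,1},\dots,z_{\nu,T}$ in the direction of round $\nu$, with $\sigma_{\tau_\nu}(z_{\nu,i})=v_{\nu,i}$.

Apply part (b) of the lemma to each memory bit. This gives memory polynomials whose sign vector at $y_{\nu,i,j}$ is $z_{\nu,i}$. Take the address polynomials from part (a), and let every shell polynomial be the constant $1$. The label at $y_{\nu,i,j}$ is then $b(z_{\nu,i},\alpha_{\tau_\nu L+j},\one)$, which is the $j$th bit of $v_{\nu,i}$.
\end{proof}

When $n=k$, the class $\F^b$ consists of all $b$-combinations of $t$ polynomial threshold functions, and $\Lambda=q\log t$. So for almost every $b$, Theorems~\ref{thm:upper} and~\ref{thm:coeff} show that its VC-dimension is $(1+o(1))\,t(N-1)\log t$, for every degree and every dimension at least two.

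\section{Subspace Juntas}

We now store labels in the subspace as well. We use matrices of the form
\begin{equation}\label{eq:W}
W=[\,I_k\mid w_1\ \cdots\ w_{n-k}\,],
\end{equation}
all of which send $(y,0)$ to $y$. For $\eta>0$, let $\phi_\eta(y):=(\|y\|^2-1)/(2\eta)$. For each standard basis vector $e_\mu$ of $\R^k$,
\begin{equation}\label{eq:phi}
\phi_\eta(e_\mu+\eta u)=u_\mu+\tfrac\eta2\|u\|^2 .
\end{equation}
So this one quadratic can read any of the $k$ coordinates, depending on where it is evaluated.

\begin{lemma}\label{lem:shell}
Let $b$ be good, let $J$ be an integer with $1\le J\le a\lfloor\ell/2\rfloor$, and let $0<\eta\le1/J$. There are $2a$ polynomials of degree at most $\ell$ whose sign vector $\zeta(y)$ equals $\one$ outside $B$, and a bit $\beta_0$, such that
\[
\beta(\zeta(y))\equiv\beta_0+\big|\{j\in[J]:j<\phi_\eta(y)\}\big|\pmod 2
\]
whenever $\phi_\eta(y)$ is not an integer.
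\end{lemma}

\begin{proof}
Starting at $\one$, walk back and forth along the whole path in (G2), stopping after $J$ steps. Reverse this walk to get $\xi_0,\dots,\xi_J=\one$. Every step changes $\beta$, and every coordinate changes at most $\lceil J/a\rceil\le\lfloor\ell/2\rfloor$ times. Let the $i$th polynomial be the product of $\phi_\eta(y)-j$ over those $j$ for which $\xi_{j-1}$ and $\xi_j$ differ in coordinate $i$. It has degree at most $\ell$.

If $\phi_\eta(y)$ is not an integer and exceeds exactly $j$ members of $[J]$, then $\zeta(y)=\xi_j$. So we can take $\beta_0=\beta(\xi_0)$. Outside $B$ we have $\phi_\eta(y)\ge3/(2\eta)>J$, so all the polynomials are positive there.
\end{proof}

\begin{lemma}\label{lem:bits}
Let $K\ge1$ be an integer and $\eta=8^{-K}/k$. There is a set $X$ of $pK$ points in $\R^n\setminus(\R^k\times\{0\})$ with the following property. For every $v:X\to\{0,1\}$, some $W$ of the form \eqref{eq:W} satisfies
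\[
Wx\in B,\qquad \phi_\eta(Wx)\in(0,2^K)\setminus\mathbb Z,\qquad \lfloor\phi_\eta(Wx)\rfloor\equiv v(x)\pmod2
\]
for all $x\in X$.
\end{lemma}

\begin{proof}
Let $X$ consist of the points $x_{i,\mu,j}=e_\mu+\eta2^je_{k+i}$, for $i\in[n-k]$, $\mu\in[k]$, and $j\in[K]$. Let the $\mu$th coordinate of $w_i$ be
\begin{equation}\label{eq:digits}
w_{i,\mu}=\sum_{j=1}^K v(x_{i,\mu,j})\,2^{-j}+2^{-K-1}.
\end{equation}
The number $2^jw_{i,\mu}$ lies in $(0,2^K)$, at distance at least $2^{-K}$ from every integer. Its integer part has parity $v(x_{i,\mu,j})$. Since $\|w_i\|^2\le k$, the point $Wx_{i,\mu,j}=e_\mu+\eta2^jw_i$ lies in $B$. By \eqref{eq:phi}, the value of $\phi_\eta$ there differs from $2^jw_{i,\mu}$ by at most $\eta4^Kk/2=2^{-K-1}$.
\end{proof}

Putting the two constructions together gives our main result.

\begin{theorem}\label{thm:main}
Let $b$ be good, as all but a $2^{-\Omega(t/\log t)}$ fraction of Boolean functions are. Then for all $n\ge k\ge2$ and $\ell\ge2$,
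\[
\VCdim(\F^b_{n,\ell,k,t})=\left(1\pm O\!\left(\frac{\log\log t}{\log t}\right)\right)\Big[k(n-k)\log(t\ell)+t(N-1)\log t\Big].
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let
\[
K=\big\lfloor\log(a\lfloor\ell/2\rfloor+1)\big\rfloor=\log(t\ell)-O(\log\log t).
\]
Take $X$ and $\eta$ from Lemma~\ref{lem:bits}, and take the shell polynomials from Lemma~\ref{lem:shell} with $J=2^K-1$. Let $Y$ be the set shattered in Theorem~\ref{thm:coeff}. It is disjoint from $X$, and we claim that $X\cup Y$ is shattered.

Given a labeling $v$, choose the memory and address polynomials for $v|_Y$ as in Theorem~\ref{thm:coeff}. Choose $W$ by applying Lemma~\ref{lem:bits} to $\beta_0\oplus v|_X$. The images of the points of $Y$ do not depend on this choice. They lie outside $B$, where the shell bits are $\one$, so $Y$ is labeled correctly.

The image of a point $x\in X$ lies in $B$, where the memory and address bits are $\one$. Its label is therefore
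\[
\beta(\zeta(Wx))\equiv\beta_0+\lfloor\phi_\eta(Wx)\rfloor\equiv v(x)\pmod 2 .
\]
Hence $\VCdim(\F^b)\ge pK+(N-1)TL\ge\Lambda-O(d\log\log t)$. The result follows because $d\le\Lambda/\log t$.
\end{proof}

When $t$ is bounded, or when $k=1$ or $\ell=1$, we determine the worst case up to a constant factor. The proof is in Appendix~\ref{app:all}.

\begin{theorem}\label{thm:all}
Equation \eqref{eq:all} holds for all $n\ge k\ge1$ and $\ell,t\ge1$.
\end{theorem}

\section{Out-of-Distribution Generalization}

For a subspace $A$, let $\D_A$ be the projection of a distribution $\D$ onto $A$. As in \cite{ALL}, we measure overlap by the weight ratio of \cite{BSU},
\[
\rho_{\D,\D'}(\epsilon):=\inf_{E:\ \D'(E)\ge\epsilon}\frac{\D(E)}{\D'(E)} .
\]
Let $m^*(\epsilon,\delta,r)$ be the least $m$ for which the conclusion of \cite[Theorem 6]{ALL} holds for every training distribution $\D$ and ground truth $f\in\F^b$. That is, with probability at least $1-\delta$ over $m$ samples, every consistent $h\in\F^b$ must have error at most $\epsilon$ on every $\D'$ with $\rho_{\D_A,\D'_A}(\epsilon)\ge r$. Here $A$ is spanned by the rows of the matrices of $f$ and $h$.

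To determine $m^*$, we first show that a hypothesis can hide $\Omega(d)$ errors among arbitrarily many points.

\begin{lemma}\label{lem:blocks}
Let $b$ be good, $k,\ell\ge2$, and $M\ge1$. There are $f\in\F^b$ and at least $d/4$ disjoint blocks of $M$ points in $\R^n$ with the following property. If $E$ consists of at most one point from each block, then some $h\in\F^b$ differs from $f$ on $E$ and agrees with $f$ on the rest of the blocks.
\end{lemma}

\begin{proof}
We give one construction with at least $q/3$ blocks and one with $p$ blocks. This suffices, since $\max\{q/3,p\}\ge d/4$. In both, $f$ is the function obtained for $E=\emptyset$.

Let $H=\lfloor(T-1)/2\rfloor\ge t/3$. Apply Lemma~\ref{lem:curves} with $S=HM$, and divide the points $(y_{\nu,i,1},0)$ of each round into $H$ blocks. By (G1), there is a chain of length $T\ge2H+1$, in the direction of round $\nu$, along which the first bit of $\sigma_{\tau_\nu}$ reads $0,1,0,1,\dots$. The indicator of $E$ in round $\nu$ has at most $H$ ones, so it arises from this sequence by repeating and omitting entries. Repeating and omitting the same entries of the chain keeps it monotone. The proof of Theorem~\ref{thm:coeff} then gives a function that equals the indicator of $E$ on all $(N-1)H\ge q/3$ blocks.

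For the second construction, let the memory and address polynomials be $1$, and use Lemma~\ref{lem:shell} with $J=2$. For $i\in[n-k]$ and $\mu\in[k]$, the block $(i,\mu)$ consists of the points $x_j=(1-\eta j)e_\mu+\eta e_{k+i}$ with $j\in[M]$. In \eqref{eq:W}, set $w_{i,\mu}=j^*+\frac32$, where $x_{j^*}$ is the point of $E$ in this block and $j^*=0$ if there is none. If $\eta$ is small enough in terms of $k$ and $M$, then \eqref{eq:phi} gives
\[
\big|\phi_\eta(Wx_j)-(j^*-j+\tfrac32)\big|<\tfrac12 .
\]
So $x_j$ has label $1-\beta_0$ if $j=j^*$, and label $\beta_0$ otherwise.
\end{proof}

\begin{theorem}\label{thm:ood}
Let $b$ be good, $n\ge k\ge2$, and $\ell\ge2$. For all $\epsilon,\delta\in(0,1/100]$ and $r\in(0,1]$,
\[
m^*(\epsilon,\delta,r)=\Theta\!\left(\frac{\Lambda+d\log\frac1{r\epsilon}+\log\frac1\delta}{r\epsilon}\right).
\]
The upper bound holds for every $b$.
\end{theorem}

\begin{proof}
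\emph{Upper bound.} Put $\theta=r\epsilon$. The event $h\ne f$ depends only on the projection onto $A$. So, as in \cite{ALL}, error greater than $\epsilon$ on $\D'$ implies error greater than $\theta$ on $\D$. For $m\ge\max\{d,8/\theta\}$, Theorems~\ref{thm:pac}(a) and~\ref{thm:upper} bound the failure probability by
\[
2^{1+\Lambda}(400m/d)^d\,2^{-\theta m/2}\le2^{1+\Lambda}(1600/\theta)^d\,2^{-\theta m/4},
\]
where we used $u\le2^u$ with $u=\theta m/(4d)$. This is at most $\delta$ for an $m$ of the stated order.

\emph{Lower bound.} Now put $\theta=2r\epsilon$. Suppose that $h$ and $f$ disagree on a set $E$ with $\D(E)\ge\theta$. If $\D(E)\ge2\epsilon$, let $\D'=\D$. Otherwise, obtain $\D'$ by scaling $\D$ up on $E$ and down off $E$, so that $\D'(E)=2\epsilon$. In both cases $\D'\le\D/r$ as measures, so the overlap condition holds on every subspace. Yet $h$ has error at least $2\epsilon$ on $\D'$.

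It follows that, with probability at least $1-\delta$ over $m^*$ samples, every consistent hypothesis has error less than $\theta$ on $\D$. Theorems~\ref{thm:pac}(b) and~\ref{thm:main} then give $m^*=\Omega((\Lambda+\log\frac1\delta)/\theta)$.

For the remaining term, apply Lemma~\ref{lem:blocks} with $M=\lfloor1/(2\theta)\rfloor\ge25$. Let $d'\ge d/4$ be the number of blocks, and let $\D$ be uniform on their union. Suppose that $m\le\frac14d'M\ln M$. Each point is unseen with probability at least $e^{-2m/(d'M)}\ge M^{-1/2}$, and these events are pairwise negatively correlated. So the number of unseen points in a block has mean at least $5$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/5$.

By Markov's inequality, with probability at least $3/5$, at least half of the blocks contain an unseen point. Choose one such point from each of these blocks. Lemma~\ref{lem:blocks} then gives a consistent $h$ with error at least $1/(2M)\ge\theta$ on $\D$. Hence $m^*>\frac14d'M\ln M=\Omega(\frac d\theta\log\frac1\theta)$.
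\end{proof}

\section{Open Problems}

We have found how far the bound \eqref{eq:old} can be improved without using any property of $b$. Two questions remain.

\paragraph{Particular combining rules.}
Our sharp lower bound covers almost every $b$, but it does not cover AND, majority, or parity. What are the leading constants for these rules?

\paragraph{Choosing the hypothesis.}
The term $d\log\frac1{r\epsilon}$ in Theorem~\ref{thm:ood} is the cost of a guarantee for \emph{every} consistent hypothesis. In distribution, a majority vote removes this term \cite{Hanneke}. However, a vote of subspace juntas may depend on a much larger subspace, and so needs more overlap. Can a learner avoid the term while still outputting a $k$-subspace junta?

\section{AI Disclosure}
The proofs and text of this paper were produced by Claude, an AI model.

\appendix

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

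Write $V=\max_b\VCdim(\F^b)$.

\paragraph{The case $k,\ell\ge2$.}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, we first show that $V=\Omega(p\log(2t\ell)+tN\log(2t))$. For $t\ge t_0$, this is Theorem~\ref{thm:main}. For $t<t_0$, let $b$ output its first input. A single polynomial threshold function shatters $N$ points, by interpolation. By Lemma~\ref{lem:bits}, the polynomial $\prod_{j=1}^{\lfloor\ell/2\rfloor}(\phi_\eta-j)$ also lets us shatter $p\lfloor\log(\lfloor\ell/2\rfloor+1)\rfloor$ points. The larger of these two numbers has the required order.

It remains to replace $p$ by $kn=p+k^2$. We have
\[
N=\binom{k+2}2\prod_{i=3}^\ell\Big(1+\frac ki\Big)\ge\frac{k^2\ell}6,
\]
so $k^2\log(2t\ell)\le k^2\ell\log(2t)\le6N\log(2t)$.

\paragraph{The case $k\ge2$, $\ell=1$.}
Any $t$ halfspaces depend on a subspace of dimension at most $t$. So replacing $k$ by $\kappa=\min\{k,t\}$ does not change the class. After this replacement $d=\kappa(n-\kappa+t)$, and Theorem~\ref{thm:upper} gives the upper bound.

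For $t<t_0$, a single halfspace gives the lower bound. For $t\ge t_0$, Theorem~\ref{thm:coeff} gives $V=\Omega(\kappa t\log t)$. Since $\kappa\le t$, it remains to show that $V=\Omega(\kappa(n-\kappa)\log t)$.

Suppose that $\kappa\ge\sqrt t$, and let $b$ be the OR of its first $\kappa$ inputs. The class then contains every union of $\kappa$ halfspaces in $\R^n$. As $n\ge4$, the theorem of \cite{CKM} quoted in Section 2 gives $V=\Omega(n\kappa\log\kappa)$, which suffices.

Suppose instead that $\kappa<\sqrt t$. Let $J=\lfloor t/\kappa\rfloor$ and $K=\lfloor\log(J+1)\rfloor=\Omega(\log t)$, and let $b$ be parity. Use the polynomials $y_\mu-j$ for $\mu\in[\kappa]$ and $j\in[J]$, and set any others to $-1$. Consider the points
\[
x_{i,\mu,j}=2^je_{\kappa+i}-2^K\sum_{\mu'\in[\kappa]\setminus\{\mu\}}e_{\mu'},\qquad i\in[n-\kappa],\ \mu\in[\kappa],\ j\in[K].
\]
Given a labeling $v$, define $W$ by \eqref{eq:W} and \eqref{eq:digits}. Coordinate $\mu$ of $Wx_{i,\mu,j}$ is $2^jw_{i,\mu}$, and the other coordinates are negative. So the label of $x_{i,\mu,j}$ is the parity of $\lfloor2^jw_{i,\mu}\rfloor$, which is $v(x_{i,\mu,j})$. Hence $V\ge\kappa(n-\kappa)K$.

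\paragraph{The case $k=1$.}
Put $D=t\ell$, and write the classifier as $g(w\cdot x)$. If $b$ is parity, then $g$ can start with either value and switch at any $D$ or fewer prescribed places. So the class shatters $D+1$ collinear points. If $g$ switches at $1,\dots,D$, then choosing the digits of $w$ as in \eqref{eq:digits} shatters the points $2^je_i$, for $i\in[n]$ and $1\le j\le\log(D+1)$. This proves the lower bound.

For the upper bound, let $b$ be arbitrary, and suppose that $m\ge n+D$ points $x_j$ are shattered. As in Theorem~\ref{thm:upper}, we may assume that no $P_i(w\cdot x_j)$ vanishes. The polynomials have at most $D$ roots in total. So, up to complementation, every labeling has the form
\[
x_j\mapsto\bigoplus_{i=1}^D\sign(w\cdot x_j-\theta_i),
\]
where the $\theta_i$ are distinct and differ from every $w\cdot x_j$. (We pad the list with large thresholds if necessary.)

There are at most $2mD$ hyperplanes $w\cdot x_j=\theta_i$ and $\theta_i=\theta_{i'}$, and they cut $\R^{n+D}$ into at most $(2emD/(n+D))^{n+D}$ open cells. The displayed labeling is constant on each cell. Permuting the thresholds gives $D!\ge(D/e)^D$ distinct cells with the same labeling. Therefore
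\[
2^m\le2D^n\left(\frac{2e^2m}{n+D}\right)^{n+D},
\]
which implies $m=O(n\log(2D)+D)$. \qed

\end{document}
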